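\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\poly}{\mathsf{poly}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Sig}{\Sigma_2^p}
\newcommand{\BPPNP}{\mathrm{BPP}^{\mathrm{NP}}}
\newcommand{\FF}{\mathbb{F}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Size Barriers for NP-Oracle-Based Functional Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional synthesis turns a Boolean relation $F(X,Y)$, here given as a
circuit, into a Skolem circuit that picks a valid output for every input that
has one. The leading tools are built on SAT solvers, and Juba and Meel
proposed to study them as algorithms with an NP oracle. They showed that when
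the output is uniquely defined, such an algorithm finds a circuit of size
polynomial in the optimum, however large $F$ is. They also showed that two
particular techniques fail on general relations.

We prove limitations that apply to every technique. Unless the polynomial
hierarchy collapses, no randomized polynomial-time algorithm with an NP oracle
can guarantee a Skolem circuit of size $0.99|F|$, even when $F$ has a
\emph{constant} Skolem function and at most $|F|^{0.01}$ variables. Under the
same assumption, no such algorithm comes within a factor $n^{1-\varepsilon}$
of the optimum for one uniquely defined output on $n$ inputs, where some
inputs may have no valid output. Under an exponential-time hypothesis for
$\Sig$, the threshold for this problem is $\Theta(n/\log n)$. With no
assumption, we show that the factor $n/\log n$ in the learning algorithm of
Bshouty et al.\ is necessary for learning circuits of size $n^c$, $c\ge3$,
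with polynomially many queries. We also show that relativizing techniques
cannot improve this factor for minimizing total functions, which answers a
question of Aaronson.
\end{abstract}

\section{Introduction}

In Boolean functional synthesis we are told which outputs are acceptable and
must build a circuit that produces one. The specification is a predicate
$F(X,Y)$ on inputs $X=\{X_1,\ldots,X_n\}$ and outputs $Y=\{Y_1,\ldots,Y_m\}$.
A solution, called a Skolem function, is a map $\Psi$ for which $F(X,\Psi(X))$
holds whenever $\exists Y\,F(X,Y)$ does. We write $\opt(F)$ for the size of
the smallest circuit that computes a Skolem function.

Successful tools make many calls to a SAT solver~\cite{JSCTA15,RS16,GRM20}.
Juba and Meel~\cite{JM25} therefore asked what a polynomial-time algorithm
with an NP oracle can achieve on specifications that have small Skolem
functions. They gave two algorithms. The first handles uniquely defined
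outputs, and its circuits have size polynomial in the optimum and the number
of variables, with no dependence on $|F|$. The second handles relations that
have a Skolem function with a small image, but its circuits contain copies of
$F$. They also proved that a sequential learning method and resolution-based
interpolation can produce very large circuits when small ones exist.

This leaves a basic question about the model. Does every SAT-based method
lose the first guarantee when it moves from functions to relations, or have we
just not found the right method? And in the unique case, how close to the
optimum can one get? NP-hardness cannot answer either question, since the
algorithms already have an NP oracle. We answer both, with the following
results.

\begin{enumerate}
\item \textbf{Relations.} For every $\varepsilon>0$, it is $\Sig$-hard under
randomized reductions to distinguish specifications with a constant Skolem
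function from those with $\opt(F)>(1-\varepsilon)|F|$, even when
$n+m\le|F|^{\varepsilon}$ (Theorem~\ref{thm:rel}). So unless the polynomial
hierarchy collapses, no efficient NP-oracle algorithm guarantees size
$\poly(n,m,\opt(F))$, or even $\poly(n,m,\opt(F))\cdot|F|^{0.99}$.

\item \textbf{Uniquely defined outputs.} Suppose that there is one output bit
and that each input has at most one valid output. Approximating $\opt(F)$
within $n^{1-\varepsilon}$ is $\Sig$-hard under randomized reductions. Under
an exponential-time hypothesis for $\Sig$, no efficient NP-oracle algorithm
has ratio $o(n/\log n)$, and none running in time $2^{O(n^a)}\poly(|F|)$,
$0<a<1$, has ratio $o(n^{1-a})$ (Theorem~\ref{thm:unique}). The halving method
matches both bounds (Theorem~\ref{thm:upper}).

\item \textbf{Learning from counterexamples.} For $c\ge3$, learning circuits
of size $s=n^c$ with polynomially many membership and equivalence queries
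requires hypotheses of size $\Omega(sn/\log n)$, even with unlimited
computation (Theorem~\ref{thm:learn}). This is unconditional and matches the
upper bound of Bshouty et al.~\cite{BCGKT96}.

\item \textbf{Relativizing algorithms.} Relative to an oracle, efficient
NP-oracle algorithms lose a factor $\Omega(n/\log n)$ even on total functions.
They also need size $\Omega(|F|\,n/\log n)$ on relations with a constant
Skolem function (Theorem~\ref{thm:oracle}). Both bounds are tight, and the
first answers a question of Aaronson~\cite{Aar06}.
\end{enumerate}

The first two results have an all-or-nothing consequence. Suppose that an
efficient SAT-based algorithm could always save one percent on the size of the
specification when a constant answer exists. Then an efficient SAT-based
algorithm could find an exactly optimal Skolem circuit for every specification
(Corollary~\ref{cor:equiv}).

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:background}
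discusses earlier work and the sources of our techniques. The lower bounds are
in Section~\ref{sec:limits} and the upper bounds in Section~\ref{sec:power}.
Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

Circuits use arbitrary gates of fan-in two, and the constants $0$ and $1$ are
free. The size $|C|$ is the number of gates, so a constant function has size
$0$. Specifications are given as circuits. Lowercase letters denote
assignments, and logarithms are to base two.

An input $x$ is \emph{feasible} if $F(x,y)=1$ for some $y$. A circuit $C$ is a
\emph{Skolem circuit} for $F$ if $F(x,C(x))=1$ for every feasible $x$. One SAT
call on $F(X,Y)\wedge\neg F(X,C(X))$ tests this. We call $F$ \emph{unique} if
every $x$ has at most one $y$ with $F(x,y)=1$. As in~\cite{JM25}, uniqueness
does not require every input to be feasible.

\subsection{NP-Oracle Algorithms}

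\begin{definition}
An \emph{NP-oracle algorithm} is a randomized algorithm with a SAT oracle,
charged for the time it takes to write its queries. It must meet its time and
output guarantees with probability at least $2/3$. A synthesis algorithm is
\emph{efficient} if its time is polynomial in $n$, $m$, $|F|$ and $\opt(F)$.
It has \emph{ratio} $\rho(n)$ if it outputs a Skolem circuit of size at most
$\rho(n)\,(\opt(F)+n+m)$.
\end{definition}

The allowance of $n+m$ only strengthens our lower bounds. We reduce from the
$\Sig$-complete problem $\exists\forall$-SAT. An instance is a circuit
$\varphi(w,z)$ with $w,z\in\bits^\lambda$. We say that $z$ \emph{refutes} $w$
if $\varphi(w,z)=0$, and that $w$ is \emph{good} if nothing refutes it. The
instance is \emph{true} if some $w$ is good. By adding unused variables we may
assume that $\lambda$ is sufficiently large. Throughout, $q=2^\lambda$.

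If $\Sig\subseteq\BPPNP$, then the polynomial hierarchy collapses to $\BPPNP$,
by the relativized form of a theorem of Zachos~\cite{Zac88}. For part~2 of
Theorem~\ref{thm:unique} only, we use the following quantitative version of
$\Sig\not\subseteq\BPPNP$.

\begin{definition}
The hypothesis \emph{$\Sigma_2$-ETH} states that, for some $\delta>0$, no
NP-oracle algorithm decides $\exists\forall$-SAT in time
$2^{\delta\lambda}\poly(|\varphi|)$.
\end{definition}

\subsection{Circuit Complexity}

We use the classical bounds of Shannon and Lupanov; see
\cite[Chapter~4]{Weg87}.

\begin{theorem}[Shannon]\label{thm:count}
There is a constant $c$ such that, whenever $S\ge2$, $n\le S$ and
$m\le S/\log S$, circuits of size at most $S$ compute at most $(cS)^S$
functions from $\bits^n$ to $\bits^m$.
\end{theorem}

\begin{theorem}[Lupanov]\label{thm:lupanov}
Every function from $\bits^d$ to $\bits$ has a circuit of size at most
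$(1+o(1))2^d/d$, which can be constructed from its truth table in time
$2^{O(d)}$.
\end{theorem}

We identify $\bits^\lambda$ with the field $\FF_q$. This field can be
constructed in deterministic time $\poly(\lambda)$~\cite{Sho90}, and its
operations have circuits of size $O(\lambda^2)$. The roots in $\FF_q$ of a
nonzero polynomial of degree less than $t$ can be found in deterministic time
$\poly(t,\lambda)$~\cite{Ber70}. Finally, given a satisfiable circuit, an
NP-oracle algorithm can draw an exactly uniform satisfying assignment in
expected polynomial time~\cite{BGP00}.

\section{Background}\label{sec:background}

We first review what is known about finding small circuits with an NP oracle,
and then the hardness results closest to ours.

\subsection{Functional Synthesis and Learning}

Akshay et al.~\cite{ACGKS18} showed that some specifications have no
polynomial-size Skolem circuits unless the polynomial hierarchy collapses. We
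are concerned instead with specifications that do have small circuits. The
lower bounds of Juba and Meel~\cite{JM25} are of this second kind, and each
applies to one family of algorithms.

The positive results go back to Bshouty et al.~\cite{BCGKT96}, who work in
Angluin's model~\cite{Ang88}. There, a \emph{membership query} asks for the
value of an unknown target at a point. An \emph{equivalence query} proposes a
circuit and receives either confirmation or a counterexample. Bshouty et al.\
use an NP oracle to sample circuits that fit the counterexamples seen so far,
and propose the majority of the sample. The result is larger than the target
by a factor $O(n/\log n)$. Aaronson~\cite{Aar06} asked whether this ratio can
be improved for circuit minimization, or whether an improvement would need
nonrelativizing techniques.

Lipton and Young~\cite{LY94} and Fortnow et al.~\cite{FIKU08} developed the
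game-theoretic form of the method. It also applies to relations, where it
yields a short list of candidates of which one works on each input; see Hirsch
and Volkovich~\cite[Lemma~6.1]{HV26} for a recent formulation. Choosing from
the list takes copies of $F$. Theorem~\ref{thm:rel} shows that a cost of
nearly $|F|$ is unavoidable, unless the polynomial hierarchy collapses.

\subsection{Hardness of Minimization}

Umans~\cite{Uma99} used dispersers to prove $\Sig$-hardness of approximation
for DNF minimization and succinct set cover. Ta-Shma, Umans and
Zuckerman~\cite{TUZ07} strengthened the factors. Buchfuhrer and
Umans~\cite{BU11} proved exact formula minimization $\Sig$-complete under
Turing reductions, and Jaakkola~\cite{Jaa26} gave a many-one reduction. These
results restrict the form of the output, whereas a synthesis algorithm may
output any circuit. For unrestricted circuits, Ilango, Loff and
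Oliveira~\cite{ILO20} and Hirahara~\cite{Hir22} proved NP-hardness, under
randomized reductions, of minimizing multi-output and partial truth tables.

From the last two papers we take the idea of putting a random table into the
instance, so that a circuit lower bound follows by counting. Our relational
construction reads the table through a sample-then-hash map, as in extractors
for the bounded-storage model~\cite{NZ96,Vad04}. A related failure of
derandomization for relations was observed by Aaronson, Buhrman and
Kretschmer~\cite{ABK24}. Our unique construction is based on the polynomial
fingerprinting protocol for equality~\cite{KN97}. The new step there is to let
a candidate $\Sig$ witness play the role of the protocol's random seed. The
learning bound uses Angluin's method of approximate fingerprints~\cite{Ang90}.

\section{Limitations of NP-Oracle Algorithms}\label{sec:limits}

We give two reductions, one for relations and one for unique specifications,
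followed by two unconditional lower bounds.

\subsection{Limitations for Relational Specifications}

Consider the specification ``given $z$, output a $w$ that $z$ does not
refute.'' A good $w$ is a constant Skolem function. This alone gives no large
gap, since a circuit that sees $z$ can try several candidates that are not
good and keep one that survives. We therefore hide $z$. The specification
derives it from the input through a large random table. When no $w$ is good,
every answer amounts to a prediction that $z$ is not a certain value, and
making all of these predictions correctly requires nearly the whole table.

\begin{definition}
Let $L=2^d$, and let $T=(T_1,\ldots,T_k)$ with $T_i:\bits^d\to\bits$. We view
$T$ as a string of $kL$ bits. For $x=(j_1,\ldots,j_k,A)$, where
$j_i\in\bits^d$ and $A$ is a $\lambda\times k$ matrix over $\FF_2$, put
\[
H_T(x)=A\cdot\big(T_1(j_1),\ldots,T_k(j_k)\big)^{\top}\in\bits^\lambda .
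\]
\end{definition}

Let $h$ denote the binary entropy function.

\begin{lemma}\label{lem:avoid}
Let $0<\delta<1/2$ and $k\ge(2\lambda+1)/\delta$. For every function $v$ from
inputs $x$ to $\bits^\lambda$, at most $2q^2\cdot2^{h(\delta)kL}$ tables $T$
satisfy $H_T(x)\ne v(x)$ for all $x$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of these tables, and assume that it is nonempty.
Choose $T,T'\in\mathcal T$ and an input $x$ uniformly and independently, and
let $p=\Pr[H_T(x)=H_{T'}(x)]$. For fixed $x$, the two values are independent
and identically distributed on a set of at most $q-1$ elements. Hence
\[
p\ge\frac1{q-1}\ge\frac1q+\frac1{q^2}.
\]

Now fix $T,T'$ that differ in at least a $\delta$ fraction of their bits, and
let $\delta_i$ be the fraction on which $T_i$ and $T'_i$ differ. By the AM--GM
inequality, the vectors $(T_i(j_i))_i$ and $(T'_i(j_i))_i$ coincide with
probability
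\[
\prod_{i=1}^k(1-\delta_i)\le(1-\delta)^k\le\frac1{2q^2}.
\]
If they do not coincide, then $A$ maps them to the same value with probability
$1/q$. A Hamming ball of relative radius $\delta$ contains at most
$2^{h(\delta)kL}$ tables. Accounting for the pairs at smaller distance, we get
\[
p\le\frac1q+\frac1{2q^2}+\frac{2^{h(\delta)kL}}{|\mathcal T|}.
\]
Comparing the two bounds on $p$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:rel}
For every $0<\varepsilon<1$, there is a randomized polynomial-time map from
instances $\varphi$ of $\exists\forall$-SAT to specifications $F$ such that:
\begin{enumerate}
\item Every input is feasible, $n+m\le|F|^\varepsilon$, and $\opt(F)\le|F|$.
\item If $\varphi$ is true, then $F$ has a constant Skolem function.
\item If $\varphi$ is false, then $\opt(F)>(1-\varepsilon)|F|$ with
probability at least $1-2^{-\lambda}$.
\end{enumerate}
\end{theorem}

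\begin{proof}
\textbf{Construction.} Fix $0<\delta<1/2$ with $h(\delta)\le\varepsilon/4$.
Put
\[
N=\max(|\varphi|,\lambda),\qquad k=\lceil(2\lambda+1)/\delta\rceil,\qquad
d=\lceil(8/\varepsilon)\log N\rceil,
\]
and choose $T$ uniformly. The output is $y=(b,w)\in\bits\times\bits^\lambda$.
Define
\[
\varphi'((b,w),z)=\big(b=0\wedge\varphi(w,z)\big)\vee\big(b=1\wedge w=z\big),
\qquad F(x,y)=\varphi'(y,H_T(x)).
\]
We compute each $T_i$ by Theorem~\ref{thm:lupanov}. The rest of $F$ takes
$O(k\lambda+N)=O(N^2)$ gates, which is $o(L/d)$. After adding unused gates if
necessary,
\[
kL/d\le|F|\le(1+o(1))\,kL/d .
\]
Since $L=N^{O(1/\varepsilon)}$, the construction takes polynomial time.

\textbf{Parts 1 and 2.} We have $n=k(d+\lambda)=O(N^2)$ and $m=\lambda+1$,
while $|F|^\varepsilon\ge N^7$ for large $N$. The map $x\mapsto(1,H_T(x))$
gives a valid output on every input, and a subcircuit of $F$ computes it. If
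$w^*$ is good, then the constant $(0,w^*)$ is also valid on every input.

\textbf{Part 3.} Suppose that no $w$ is good. Then for every $y$ we can fix a
string $\zeta(y)$ with $\varphi'(y,\zeta(y))=0$. This choice does not depend
on $T$. If a function $\Psi$ is a Skolem function for the specification built
from $T$, then
\[
H_T(x)\ne\zeta(\Psi(x))\qquad\text{for all }x .
\]
For each fixed $\Psi$, Lemma~\ref{lem:avoid} with $v=\zeta\circ\Psi$ bounds
the probability of this event by $2q^2\cdot2^{-(1-\varepsilon/4)kL}$.

Let $S=(1-\varepsilon)(1+o(1))kL/d$ be the upper bound on
$(1-\varepsilon)|F|$ obtained above, which is independent of $T$. For large
$N$ we have $cS\le kL$ and $\log k\le2\log N\le\varepsilon d/4$. Therefore
\[
S\log(cS)\le(1-\varepsilon)(1+o(1))(1+\varepsilon/4)\,kL
\le(1-\varepsilon/2)\,kL .
\]
By Theorem~\ref{thm:count} and a union bound over the functions of circuit
size at most $S$,
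\[
\Pr[\opt(F)\le S]\le2q^2\cdot2^{-\varepsilon kL/4}\le2^{-\lambda}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rel}
Let $0<\varepsilon<1$. Unless $\Sig\subseteq\BPPNP$, no efficient NP-oracle
algorithm finds a Skolem circuit of size at most $(1-\varepsilon)|F|$ for
every $F$ that has a constant Skolem function. The same holds for the size
bound $\poly(n,m,\opt(F))\cdot|F|^{1-\varepsilon}$.
\end{corollary}

\begin{proof}
Given $\varphi$, build $F$ and run the algorithm for the time it is allowed
when $\opt(F)=0$. Accept if its output has size at most $(1-\varepsilon)|F|$
and the oracle confirms that it is a Skolem circuit. True instances are
accepted with probability at least $2/3$, and false ones with probability at
most $2^{-\lambda}$.

For the second claim, apply Theorem~\ref{thm:rel} with a parameter
$\varepsilon'$ that is small in terms of $\varepsilon$ and the degree of the
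polynomial. On true instances the size bound is then $o(|F|)$, and the same
argument applies.
\end{proof}

A constant Skolem function has an image of size one. So the dependence on
$|F|$ in the small-image algorithm of~\cite{JM25} cannot be removed even in
its simplest case, unless the polynomial hierarchy collapses.

\subsection{Limitations for Uniquely Defined Outputs}

A single output bit cannot name a witness, so we need another way to make a
good $w$ useful. To test whether a polynomial $Q$ equals a stored polynomial
$P$, it usually suffices to store one value $P(w)$. The test errs only when
$w$ is a root of $Q-P$. We make an input with $Q\ne P$ feasible only if it
refutes all of these roots. A good $w$ then never errs.

\begin{definition}
Let $\lambda,t,d$ be positive integers such that $L=2^d\ge(t\lambda)^2$ and
$d$ exceeds a sufficiently large absolute constant. A \emph{polynomial table}
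is a family $P=(P_j)_{j\in\bits^d}$ of polynomials of degree less than $t$
over $\FF_q$. For $j\in\bits^d$, a polynomial $Q$ of degree less than $t$, and
$w\in\FF_q$, put
\[
f_P(j,Q)=[\,Q=P_j\,],\qquad g_{P,w}(j,Q)=[\,Q(w)=P_j(w)\,],\qquad
s_0=2\lambda L/d .
\]
\end{definition}

There are $2^{t\lambda L}$ polynomial tables.

\begin{lemma}\label{lem:finger}
Every $g_{P,w}$ has a circuit of size at most $s_0$. For each
$n\le d+2t\lambda$, we have $n+1\le s_0$, and circuits of size at most
$ts_0/8$ compute at most $2^{t\lambda L/2}$ functions from $\bits^n$ to
$\bits$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:lupanov}, the $\lambda$ bits of $P_j(w)$ can be computed
from $j$ with $(1+o(1))\lambda L/d$ gates. Evaluating $Q(w)$ by Horner's rule
and comparing takes $O(t\lambda^2)=O(\lambda\sqrt L)=o(\lambda L/d)$ more.

Next, let $S=ts_0/8=t\lambda L/(4d)$. We have
$n+1\le d+2\sqrt L+1\le L/(4d)$, which is at most both $s_0$ and $S$. Also
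$cS\le L^2$. Theorem~\ref{thm:count} bounds the number of functions by
$2^{2dS}=2^{t\lambda L/2}$.
\end{proof}

\begin{lemma}\label{lem:gap}
Given $\varphi$ and $t$, let $d=\lceil2\log(t\lambda)\rceil$. In randomized
time $\poly(t,\lambda,|\varphi|)$ we can construct a unique specification $F$
with $n=d+2t\lambda$ and $m=1$ such that:
\begin{enumerate}
\item If $\varphi$ is true, then $\opt(F)\le s_0$.
\item If $\varphi$ is false, then $\opt(F)>ts_0/8$ with probability at least
$1-2^{-t\lambda L/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a polynomial table $P$ uniformly. An input is a triple $x=(j,Q,Z)$,
where $Z=(z_1,\ldots,z_t)$ and $z_i\in\bits^\lambda$. Define
\begin{align*}
F(x,1)=1&\iff Q=P_j,\\
F(x,0)=1&\iff Q\ne P_j\text{ and every root of }Q-P_j\text{ in }\FF_q
\text{ is refuted by some }z_i .
\end{align*}
The two conditions exclude each other, so $F$ is unique. Table lookup and root
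finding give a circuit for $F$ within the stated time.

Suppose that $w^*$ is good. If $F(x,1)=1$, then $Q(w^*)=P_j(w^*)$. If
$F(x,0)=1$, then $w^*$ is not a root of $Q-P_j$, because nothing refutes it.
Thus $g_{P,w^*}$ is a Skolem function, and $\opt(F)\le s_0$ by
Lemma~\ref{lem:finger}.

Suppose that no $w$ is good, and let $\Psi$ be a Skolem function. If $Q=P_j$,
then $\Psi(j,Q,Z)=1$ for every $Z$. If $Q\ne P_j$, then $Q-P_j$ has fewer than
$t$ roots. Some $Z$ refutes them all, and $\Psi(j,Q,Z)=0$ for that $Z$. Hence
$P_j$ is the only $Q$ for which $\Psi(j,Q,\cdot)$ is identically $1$. It
follows that each function is a Skolem function for at most one table $P$. By
Lemma~\ref{lem:finger}, at most $2^{t\lambda L/2}$ of the $2^{t\lambda L}$
tables have $\opt(F)\le ts_0/8$.
\end{proof}

The gap is $\Omega(n/\lambda)$, and we are free to choose $n$. Different
choices give the two parts of the next theorem.

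\begin{theorem}\label{thm:unique}
Consider unique specifications with $n$ inputs and one output.
\begin{enumerate}
\item For every $0<\varepsilon<1$, approximating $\opt(F)$ within a factor
$n^{1-\varepsilon}$ is $\Sig$-hard under randomized polynomial-time
reductions. No efficient NP-oracle algorithm has ratio $n^{1-\varepsilon}$
unless $\Sig\subseteq\BPPNP$.
\item Let $\tau(n)$ be $\log n$, or $n^a$ for a constant $0<a<1$. Under
$\Sigma_2$-ETH, no NP-oracle algorithm running in time
$2^{O(\tau(n))}\poly(|F|)$ has ratio $o(n/\tau(n))$. In particular, no
efficient one has ratio $o(n/\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
When $m=1$, the circuit $F(X,1)$ is a Skolem circuit. So $\opt(F)\le|F|$, and
an efficient algorithm runs in time $\poly(n,|F|)$.

Apply Lemma~\ref{lem:gap}. On true instances $\opt(F)+n+1\le2s_0$, so an
algorithm with ratio at most $t/16$ returns a Skolem circuit of size at most
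$ts_0/8$. Checking the size and correctness of its output therefore decides
$\varphi$ with bounded error. For large $\lambda$ we also have
$n\le3t\lambda$, that is, $t\ge n/(3\lambda)$.

\textbf{Part 1.} Take $t=\lambda^{\lceil2/\varepsilon\rceil}$. The reduction
runs in polynomial time, and $\lambda\le n^{\varepsilon/2}$. Thus
$t/16\ge n^{1-\varepsilon/2}/48\ge n^{1-\varepsilon}$ for large $\lambda$.

\textbf{Part 2.} Suppose that such an algorithm exists, and fix any
$\gamma>0$. Take the least $t$ for which the resulting $n$ satisfies
$\tau(n)\ge\gamma\lambda$. For large $\lambda$ we have $t\ge2$, since $t=1$
gives $\tau(n)=o(\lambda)$. Passing from $t-1$ to $t$ at most doubles $n$, and
hence at most doubles $\tau(n)$. Therefore
\[
\log n\le\tau(n)\le2\gamma\lambda
\qquad\text{and}\qquad
\frac t{16}\ge\frac{n}{48\lambda}\ge\frac{\gamma}{48}\cdot\frac n{\tau(n)} .
\]
The algorithm's ratio is thus below $t/16$ for large $\lambda$, and we can
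decide $\varphi$. The total time is $2^{O(\gamma\lambda)}\poly(|\varphi|)$,
where the hidden constants do not depend on $\gamma$. For small enough
$\gamma$, this contradicts $\Sigma_2$-ETH.
\end{proof}

A unique specification with one output is a Boolean function with a set of
don't-care inputs, both described by circuits. Theorem~\ref{thm:unique} is
therefore also a statement about circuit minimization with don't cares.

\subsection{Limitations of Learning from Counterexamples}

If the algorithm sees its target only through queries, the same construction
gives a lower bound without any complexity assumption. We say that a learner
\emph{succeeds} when one of its equivalence queries is confirmed.

\begin{theorem}\label{thm:learn}
Let $n$ be sufficiently large, $n^3\le s\le2^{n/4}$, and $n\le r\le2^{n/8}$.
Suppose that a randomized learner makes at most $r$ membership and equivalence
queries, and succeeds with probability at least $2/3$ for every $n$-input
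target of circuit size at most $s$ and every choice of counterexamples. Then
some of its hypotheses have size $\Omega(sn/\log r)$.
\end{theorem}

\begin{proof}
Put $\lambda=\lceil3\log r\rceil\le n/2$ and $t=\lfloor n/(2\lambda)\rfloor$.
Let $d$ be the largest integer with $s_0=2\lambda2^d/d\le s$. Then $s_0>s/2$
and $d\le n/2$, and $L\ge s/(4\lambda)\ge n^2/2\ge(t\lambda)^2$. Since
$d+t\lambda\le n$, we may regard $f_P$ and $g_{P,w}$ as functions of $n$
variables. Different tables give different functions $f_P$. By
Lemma~\ref{lem:finger}, we can fix $P$ so that $f_P$ has no circuit of size
$ts/16$, while every $g_{P,w}$ has a circuit of size at most $s$.

Suppose that all hypotheses have size at most $ts/16$. Fix the learner's
coins, and answer its queries as if the target were $f_P$, always giving the
first counterexample. No hypothesis is confirmed, and the answers mention at
most $r$ points. At any one point, $g_{P,w}$ differs from $f_P$ for fewer than
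$t$ values of $w$. So for all but $rt\le q/4$ values of $w$, every answer is
also correct for the target $g_{P,w}$.

Now let the target be $g_{P,w}$ for a uniform $w$, and let the teacher give
the counterexample above whenever it is valid. The learner succeeds with
probability at most $1/4$, a contradiction. Finally, $t=\Omega(n/\log r)$.
\end{proof}

\subsection{Limitations of Relativizing Algorithms}

Theorem~\ref{thm:unique} uses infeasible inputs, and the bound in
Theorem~\ref{thm:rel} stops at $|F|$. Relative to an oracle $O$, we can remove
both restrictions. Specifications and Skolem circuits may now contain gates
that test membership in $O$. Such a gate with $k$ inputs has size $k$. The
algorithm's SAT oracle accepts circuits with these gates.

\begin{theorem}\label{thm:oracle}
There is an oracle $O$ relative to which the following holds. For every
efficient NP-oracle algorithm there is a $\gamma>0$ such that each of these
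failures occurs for infinitely many $n$:
\begin{enumerate}
\item It fails to achieve ratio $\gamma n/\log n$ on a specification
$Y_1=f(X)$, where $f$ is a total function given as a circuit.
\item It fails to find a Skolem circuit of size $\gamma|F|\,n/\log n$ for a
specification $F$ that has a constant Skolem function.
\end{enumerate}
\end{theorem}

\begin{proof}
We build $O$ in stages. A stage treats one algorithm, one polynomial time
bound and one of the two tasks, and each such triple is treated infinitely
often. We choose $n$ so large that strings of length $n^2$ or more are still
undecided.

The specifications will have size $O(n^3)$ and at most $n$ outputs. Run the
algorithm for the time it is allowed when $\opt(F)\le n^2$, and test its
output with one more SAT call. This takes time at most $n^b$, for a constant
$b\ge3$ that depends only on the triple. Put
$\lambda=\lceil(b+2)\log n\rceil$ and $t=\lfloor n/(4\lambda)\rfloor$. Say
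that the run \emph{accepts} if the output is a Skolem circuit of size at most
$(t-1)n^2$.

\textbf{Step 1: The oracles.} Given functions
\[
f:\bits^n\to\bits,\qquad Z:\bits^n\to\FF_q^{\,t},\qquad
\zeta:\FF_q\to\FF_q\cup\{\bot\},
\]
extend the oracle built so far to an oracle $O_\zeta$ as follows. The string
$x$, padded with zeros to length $n^3$, belongs to $O_\zeta$ exactly when
$f(x)=1$. The string $(x,w)$, padded to length $n^2$, belongs to $O_\zeta$
exactly when $f(x)=1$ and $\zeta(w)$ does not occur in $Z(x)$. All other
undecided strings are absent. The specifications for the two tasks are
\[
F_1(x,y)=[\,y=O(x)\,],\qquad F_2(x,w)=O(x,w),
\]
with the padding understood. If $\zeta(w^*)=\bot$, then the single gate
$O(x,w^*)$ computes $f$. In that case $\opt(F_1)\le n^2$, and $w^*$ is a
constant Skolem function for $F_2$. Call $\zeta$ \emph{total} if it never
takes the value $\bot$.

\textbf{Step 2: Choosing $f$ and $Z$.} We claim that there are $f$ and $Z$
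such that, for every total $\zeta$, no $O_\zeta$-circuit of size at most
$tn^2$ computes $f$. Fix $\zeta$ and such a circuit. It has no oracle gate
with $n^3$ inputs, and at most $t$ with $n^2$ inputs. Choose $f$ and $Z$
uniformly, revealing their values only as needed.

Pick an $x$ at which they are unrevealed. Evaluate the circuit on $x$,
pretending that every query of the form $(x,w)$ is answered $0$ and answering
all other queries truthfully. This reveals $f$ and $Z$ at no more than $t$
other points. Now reveal $f(x)$ and $Z(x)$. With probability at least
$q^{-t}/2\ge2^{-n/4-1}$, the value $f(x)$ differs from the computed output,
and $Z(x)$ contains $\zeta(w)$ for every query $(x,w)$ that was made. The
pretended answers were then correct, and the circuit errs on $x$.

We can repeat this trial $\lfloor2^n/(t+1)\rfloor$ times. So the circuit
computes $f$ with probability at most $\exp(-2^{n/2})$. There are only
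$2^{\poly(n)}$ circuits and $q^q=2^{\poly(n)}$ total maps $\zeta$, and the
claim follows by a union bound. Fix such $f$ and $Z$.

Suppose that $\zeta$ is total and takes more than $t$ values. Then no run
accepts under $O_\zeta$. For $F_1$ this is the claim. For $F_2$, the feasible
inputs are exactly those with $f(x)=1$. A Skolem circuit $C$ thus gives a
circuit $F_2(x,C(x))$ of size $|C|+n^2$ for $f$, so $|C|>(t-1)n^2$.

\textbf{Step 3: Hiding $w^*$.} Choose a total $\zeta$ and a point $w^*$
uniformly and independently. Obtain $\zeta'$ by changing the value at $w^*$ to
$\bot$. The two oracles differ only on strings $(x,w^*)$ for which
$\zeta(w^*)$ occurs in $Z(x)$. Run the algorithm under both with the same
coins. In each run, take the first satisfying assignment of every satisfiable
query, and \emph{mark} the oracle strings that the query reads on that
assignment. Each run marks at most $n^b$ strings.

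The run under $O_\zeta$ is independent of $w^*$, so it marks a string on which
the oracles differ with probability at most $n^b/q$. The run under
$O_{\zeta'}$ is independent of $\zeta(w^*)$, so it does so with probability at
most $tn^b/q$. If neither event occurs, the runs are identical. Indeed, at a
first disagreement one run would have a satisfying assignment that works under
both oracles.

Since $q\ge n^{b+2}$, the runs agree with probability $1-o(1)$. Also, $\zeta$
takes more than $t$ values with probability $1-o(1)$. Hence there is a
$\zeta'$ under which the run accepts with probability less than $1/3$. We
adopt $O_{\zeta'}$ on all strings of length at most $n^b$. The algorithm then
fails to achieve ratio $(t-1)/2$ in the first task, or size $(t-1)|F_2|$ in
the second. Both factors are $\Omega(n/\log n)$, with a constant depending
only on $b$.
\end{proof}

\section{The Power of NP Oracles}\label{sec:power}

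We now give the upper bounds against which these limitations should be
measured. The algorithm is the halving method of Bshouty et
al.~\cite{BCGKT96}, in the form for relations discussed in
Section~\ref{sec:background}. We claim no novelty for it, and include the
proof to record the tradeoff between time and size.

\begin{theorem}\label{thm:upper}
For $1\le\tau\le n$, an NP-oracle algorithm running in time
$2^\tau\poly(n,m,|F|,\opt(F))$ finds a Skolem circuit of size
\[
O\big((n/\tau)(\opt(F)+|F|+m)\big).
\]
For unique $F$, the size can be reduced to $O((n/\tau)(\opt(F)+m))$.
\end{theorem}

\begin{proof}
Put $r=2\lceil(n+2)/\tau\rceil$ and $\delta=2^{-\tau-2}$. Say that a circuit
$g$ \emph{fails} on a feasible input $x$ if $F(x,g(x))=0$. We keep a size
bound $s$, initially $1$, and a list of feasible inputs. The \emph{candidates}
are the descriptions of circuits of size at most $s$ that fail on no listed
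input. When no candidate remains, we double $s$. Thus
$s\le\max(1,2\,\opt(F))$ at all times.

In each round we draw $r$ candidates uniformly and independently. We ask the
oracle for a feasible input on which at least $r/2$ of them fail. If there is
one, we add it to the list. Otherwise we stop.

Consider an input on which less than a $\delta$ fraction of all candidates
fail. At least $r/2$ of the sampled ones fail on it with probability at most
$2^r\delta^{r/2}\le2^{-n-2}$. By a union bound over inputs, with probability
at least $3/4$ the round either stops or removes a $\delta$ fraction of the
candidates. There are $2^{\poly(n,m,s)}$ descriptions, so each value of $s$
lasts for an expected $2^\tau\poly(n,m,s)$ rounds. Markov's inequality gives
the time bound.

When we stop, more than half of the sampled circuits are correct on each
feasible input. Using $r$ copies of $F$ and $O(rm)$ further gates, we output
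the first valid answer. If $F$ is unique, all valid answers agree, and we take
the bitwise majority instead, using $O(rm)$ gates and no copy of $F$.
\end{proof}

Taking $\tau$ to be a large multiple of $\log n$ gives, for any fixed
$\gamma>0$ and all large $n$, an efficient algorithm with ratio
$\gamma n/\log n$ on unique specifications. Under $\Sigma_2$-ETH,
Theorem~\ref{thm:unique} rules out every ratio of smaller order. The proof of
Theorem~\ref{thm:upper} relativizes, so both parts of Theorem~\ref{thm:oracle}
are tight as well.

Finally, crossing either of our two $\Sig$ barriers would make optimal
synthesis possible in general.

\begin{corollary}\label{cor:equiv}
For every $0<\varepsilon<1$, the following are equivalent.
\begin{enumerate}
\item $\Sig\subseteq\BPPNP$.
\item An efficient NP-oracle algorithm finds a Skolem circuit of size exactly
$\opt(F)$ for every $F$.
\item An efficient NP-oracle algorithm finds a Skolem circuit of size at most
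$(1-\varepsilon)|F|$ whenever $F$ has a constant Skolem function.
\item An efficient NP-oracle algorithm has ratio $n^{1-\varepsilon}$ on unique
specifications with one output.
\end{enumerate}
\end{corollary}

\begin{proof}
Whether a given string extends to the description of a Skolem circuit of size
at most $s$, with $s$ in unary, is a $\Sig$ question. Under (1) we can answer
such questions with exponentially small error. Trying $s=0,1,2,\ldots$ and
then fixing the description bit by bit gives (2). Statement (2) implies (3)
and (4). Each of these implies (1), by Corollary~\ref{cor:rel} and
Theorem~\ref{thm:unique} respectively.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Unless the polynomial hierarchy collapses, the difference between unique and
relational specifications holds for every efficient NP-oracle algorithm. For
unique specifications the loss depends only on the number of inputs. It is
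$n^{1-o(1)}$, and it is $\Theta(n/\log n)$ under $\Sigma_2$-ETH. For relations
the output may have to be nearly as large as the specification, even when no
gates are needed at all.

Two cases are settled here only relative to an oracle. One is the remaining
factor of $n/\log n$ for relations, between Theorem~\ref{thm:rel} and
Theorem~\ref{thm:upper}. The other is the ratio for unique specifications in
which every input is feasible. Our reductions also use random tables, and we
do not know whether they can be made deterministic with the same parameters.

\end{document}
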